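# On convexity and computational complexity of Support Vector Machines with non-convex loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust regression calls for bounded loss functions, but the algorithms for Support Vector Machines (SVMs) rest on convexity of the loss. We determine when this convexity can be given up. Call a kernel a lattice kernel if taking absolute values does not increase its Hilbert space norm. For these kernels a lifting makes the SVM problem convex for every Lipschitz continuous loss and every distribution. Our main result is a converse. Fix a distance-based loss and a translation invariant kernel on $\mathbb Z^d$ or $\mathbb R^d$, $d\ge2$, subject to tail and non-degeneracy conditions. If the loss is convex, or if the kernel is a lattice kernel up to signs, the SVM can be approximated in polynomial time. In every other case the problem is strongly NP-hard. On $\mathbb R^d$ the second alternative never occurs, so Gaussian and Matérn kernels are hard already in the plane. We also show that the obstruction can be removed by giving up translation invariance.

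**AMS subject classifications:** Primary 62G08, 68Q17; secondary 62G35, 68Q32, 90C26.

## 1. INTRODUCTION

In non-parametric regression one observes a data set $D=((x_1,y_1),\dots,(x_n,y_n))$, drawn independently from an unknown distribution P on $\mathcal X\times\mathcal Y$, and looks for a function that predicts outputs from inputs. Predicting $t$ costs $L(x,y,t)\ge0$, and the risk of a predictor is $\mathcal R_{L,\mathrm P}(f):=\mathbb E_{\mathrm P}L(X,Y,f(X))$. To admit heavy-tailed outputs, Christmann, Van Messem and Steinwart [2009] use the shifted loss $L^\star(x,y,t):=L(x,y,t)-L(x,y,0)$. An SVM is then a minimizer of

$$\mathcal R^{reg}_{L^\star,\mathrm P,\lambda}(f):=\mathcal R_{L^\star,\mathrm P}(f)+\lambda\|f\|_{\mathcal H}^2\tag{1}$$

over the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $k$. In practice, P is replaced by the empirical distribution D of the data.

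That paper assumes a convex loss, as does later work such as Hable [2012] and Köhler [2023]. A convex loss can limit the force exerted by a gross outlier, but this force does not fade as the outlier moves away. Robust statistics therefore often prefers Tukey's biweight, the Welsch loss, Hampel's loss, or truncated losses, all of which are bounded and non-convex. In their closing discussion, Christmann *et al.* [2009] explain why they leave such losses aside. Existence, uniqueness, consistency, and efficient algorithms are all obtained from convexity, and no general result was known that preserves convexity for a bounded loss.

The purpose of this paper is to identify when these properties survive. Convexity can be supplied by the kernel instead of the loss. For translation invariant kernels in dimension at least two, there is no third source of efficient algorithms. More precisely, under Assumption 8 and unless $\mathsf P=\mathsf{NP}$,

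$$\text{training is tractable}\iff L\text{ is convex, or }k\text{ is a signed lattice kernel.}\tag{2}$$

This is Theorem 9. It concerns each individual pair $(L,k)$: the loss, the kernel, and the dimension are fixed, and only the data, $\lambda$, and the accuracy vary.

The sufficiency of the lattice condition builds on known ideas. The condition is one of those of Beurling and Deny [1959], and its signed form also characterizes Gaussian vectors with infinitely divisible squares [Bapat, 1989]. The reduction to minimum cuts follows Ishikawa [2003], and the lifting through quantiles is the one studied by Bach [2019]. Han, Gómez and Pang [2022] use the same sign structure for robust inference in Markov random fields. Theorems 4 to 7 adapt these ideas and standard arguments to SVMs.

The necessity in (2) is our main contribution. Hardness of robust fitting is known for linear predictors [Amaldi and Kann, 1995; Yu, Aslan and Schuurmans, 2012] and, under cryptographic assumptions, for kernel classifiers [Shalev-Shwartz, Shamir and Sridharan, 2011]. These results let the dimension grow. In the theorem of Barahona [1982] on Ising models and in the dichotomy of Kolmogorov and Živný [2013], an instance specifies which variables interact. For an SVM the kernel prescribes all interactions, and they need not have finite range. Pichler *et al.* [2018] overcome this difficulty for one particular repulsive interaction. Like them, we reduce from planar independent set, but we have to construct the reduction from an arbitrary kernel about which only the failure of a sign condition is known.

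Section 2 collects basic facts on lattice kernels. The results are stated in Section 3 and discussed in Section 4. The Appendix contains the proofs.

## 2. LATTICE KERNELS

The following conditions are in force throughout. They include neither convexity nor a moment condition.

**Assumption 1.** $\mathcal X$ is a complete separable metric space and $\mathcal Y\subset\mathbb R$ is closed. The loss $L$ is measurable and Lipschitz continuous in its third argument, with constant $|L|_1$. The kernel $k$ is measurable, $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$, and $\mathcal H$ is separable.

**Definition 2.** We call $k$ a *lattice kernel* if $f\in\mathcal H$ implies $|f|\in\mathcal H$ and $\|\,|f|\,\|_{\mathcal H}\le\|f\|_{\mathcal H}$. We call $k$ a *signed lattice kernel* if $\chi(x)\chi(x')k(x,x')$ is a lattice kernel for some measurable $\chi:\mathcal X\to\{-1,1\}$.

The substitution $f\mapsto\chi f$ reduces the second class to the first.

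**Proposition 3.**

*i) If $k$ is a lattice kernel and $f,g\in\mathcal H$, then*

$$\|f\vee g\|_{\mathcal H}^2+\|f\wedge g\|_{\mathcal H}^2\le\|f\|_{\mathcal H}^2+\|g\|_{\mathcal H}^2.\tag{3}$$

*ii) If $K$ is a Gram matrix of a lattice kernel and $\eta>0$, then $(K+\eta I)^{-1}$ has non-positive off-diagonal entries. In particular, $k\ge0$.*

*iii) If $k$ is a lattice kernel, so is $k(\iota(\cdot),\iota(\cdot))$ for every measurable map $\iota$ into $\mathcal X$.*

*iv) Every $\mathcal X$ carries a lattice kernel that satisfies Assumption 1 and whose RKHS is dense in $L_1(\mu)$ for all distributions $\mu$.*

A bounded convex function on a vector space is constant. The risk of a bounded loss can therefore become convex only after a change of variables. Let $\mathcal C$ be the convex set of all maps

$$\mu:x\mapsto\mu_x=\sum_{j=1}^rp_j\delta_{f_j(x)},\qquad f_j\in\mathcal H,\quad p_j\ge0,\quad\sum_jp_j=1,$$

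with $r$ finite. It contains a copy of $\mathcal H$. For $u\in(0,1)$, the lower $u$-quantile of $\mu_x$ is

$$q_u(x)=\min\Big\{\max_{j\in I}f_j(x):\ \sum_{j\in I}p_j\ge u\Big\}.$$

As $u$ varies, $q_u$ runs through finitely many functions. We set $\|f\|_{\mathcal H}:=\infty$ for $f\notin\mathcal H$ and define the *lifted regularized risk*

$$\overline{\mathcal R}(\mu):=\mathbb E_{\mathrm P}\int L^\star(X,Y,t)\,d\mu_X(t)+\lambda\int_0^1\|q_u\|_{\mathcal H}^2\,du.\tag{4}$$

On the copy of $\mathcal H$ it equals (1).

## 3. MAIN RESULTS

We first show that lattice kernels restore the usual properties of SVMs. We then turn to the dichotomy.

**Theorem 4 (Convexity).** *For all $L$, P, and $\lambda>0$, the infima of (1) and (4) coincide, and $\mu$ minimizes (4) if and only if all its quantile functions minimize (1). The functional $\overline{\mathcal R}$ is convex on $\mathcal C$ if and only if $k$ is a lattice kernel.*

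A bounded loss can have two minimizers because of a symmetry of P. For lattice kernels, a single scalar perturbation breaks all ties.

**Theorem 5 (Existence and uniqueness).** *The functional (1) always has a minimizer. If $k$ is a lattice kernel, then*

$$f\mapsto\mathcal R^{reg}_{L^\star,\mathrm P,\lambda}(f)+\theta\,\mathbb E_{\mathrm P}\arctan f(X)$$

*has exactly one minimizer for all but countably many $\theta\in\mathbb R$.*

The next result records the benefit of a bounded loss: its contamination bound does not deteriorate as $\lambda_n\to0$. We write $\mathcal R^*_{L,\mathrm P}$ for the infimum of the risk over all measurable functions.

**Theorem 6 (Consistency and robustness).** *Let $L\le M$, and let $\mathcal H$ be dense in $L_1(\mathrm P_X)$. Suppose that $\lambda_n\to0$, $n\lambda_n\to\infty$, and $\varepsilon_n\to0$. Replace at most $\xi n$ of the first $n$ observations arbitrarily, and let $f_n$ minimize the resulting regularized empirical risk up to $\varepsilon_n$. Then, almost surely,*

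$$\limsup_{n\to\infty}\mathcal R_{L,\mathrm P}(f_n)\le\mathcal R^*_{L,\mathrm P}+2M\xi.$$

This guarantee concerns approximate global minimizers, so we need to be able to find them. In statements about algorithms we assume that $L$ and $k$ can be evaluated to $p$ binary digits in time polynomial in $p$ and in the length of their arguments. The input consists of a data set $D$ and numbers $\lambda,\varepsilon>0$, all rational. We call $(L,k)$ *tractable* if the minimum of $\mathcal R^{reg}_{L^\star,\mathrm D,\lambda}$ can be computed up to $\varepsilon$, together with an $\varepsilon$-minimizer, in time polynomial in the input length, $1/\lambda$, and $1/\varepsilon$.

**Theorem 7 (Training).** *If $L$ is convex or $k$ is a signed lattice kernel, then $(L,k)$ is tractable.*

For the converse we consider the following losses and kernels.

**Assumption 8.** We have $\mathcal Y=\mathbb R$ and $L(x,y,t)=\psi(y-t)$, where $\psi\ge0$ is Lipschitz continuous, $\psi(0)=0$, and one of the following holds.

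* **(R)** $\psi(r)=c_0+c_1\log|r|+O(|r|^{-\beta})$ as $|r|\to\infty$ for some $\beta>0$, where $c_1>0$ or $c_1=0<c_0$.
* **(A)** $\psi$ is affine on either side of a bounded interval and tends to infinity at $\pm\infty$.

Moreover, $k(x,x')=\varphi(x-x')$, $d\ge2$, and one of the following holds.

* **(Z)** $\mathcal X=\mathbb Z^d$, $\sum_z(1+|z|)^3|\varphi(z)|<\infty$, the Fourier series $\hat\varphi$ is strictly positive, and the support of $\varphi$ is not contained in a line.
* **(E)** $\mathcal X=\mathbb R^d$, $\varphi$ is continuous, $\varphi(x)=O(|x|^{-d-4})$, and the Fourier transform $\hat\varphi$ is strictly positive.

Condition (R) covers the Tukey, Welsch, Hampel, Geman–McClure, and Cauchy losses, and the truncated least squares and pinball losses. Condition (A) covers the pinball, Huber, and $\epsilon$-insensitive losses, as well as their non-convex modifications on a bounded interval, however slight. Condition (E) covers Gaussian, Laplace, and Matérn kernels, including anisotropic versions.

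**Theorem 9 (Dichotomy).** *Let Assumption 8 be satisfied.*

*i) If $\psi$ is convex or $k$ is a signed lattice kernel, then $(L,k)$ is tractable.*

*ii) Otherwise it is NP-hard to compute the minimum of $\mathcal R^{reg}_{L^\star,\mathrm D,\lambda}$ up to $\varepsilon$, even if $1/\lambda$, $1/\varepsilon$, and all $|x_i|$ and $|y_i|$ are bounded by a polynomial in $n$.*

*iii) No kernel satisfying (E) is a signed lattice kernel. For these kernels, ii) thus applies to every non-convex $\psi$ satisfying (R) or (A).*

Repeating all observations equally often leaves D unchanged. Part ii) therefore persists under the restriction $\lambda,\varepsilon\ge n^{-c}$, for any fixed $c>0$. In particular, it holds within the range $\lambda^2n\to\infty$ of Christmann *et al.* [2009].

Under (Z) the criterion is explicit. Let $J(z)$ be the Fourier coefficients of $1/\hat\varphi$, and put

$$\Sigma:=\{z\ne0:J(z)\ne0\},\qquad s(z):=-\operatorname{sign}J(z).$$

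We will see that $k$ fails to be a signed lattice kernel exactly when there is a *frustrated cycle*, that is,

$$z_1,\dots,z_m\in\Sigma,\qquad z_1+\dots+z_m=0,\qquad s(z_1)\cdots s(z_m)=-1.\tag{5}$$

For example, let $\Delta$ be the discrete Laplacian on $\mathbb Z^2$. The kernel of $(I-\Delta)^{-1}$ is tractable for every loss. The kernel of $(I-\Delta)^{-2}$ has the frustrated cycle $(1,0),(1,0),(-2,0)$, so it is hard for every non-convex loss in Assumption 8.

The last result shows that one can keep the approximation power of a smooth kernel if one gives up translation invariance. Its construction uses the piecewise polynomial spaces of Alpert [1993] and dynamic programming on dyadic trees, as in Donoho [1997].

**Theorem 10 (A tractable substitute for Matérn kernels).** *For every rational $\nu>d/2$ there is a kernel $k_\nu$ on $\mathbb R^d$, satisfying Assumption 1, with the following properties.*

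*i) The Sobolev space $H^\nu(\mathbb R^d)$, which is the RKHS of a Matérn kernel, embeds continuously into the RKHS of $k_\nu$.*

*ii) If $\mathrm P_X$ has bounded support, the eigenvalues of the integral operator of $k_\nu$ on $L_2(\mathrm P_X)$ are $O(i^{-2\nu/d})$, as for that Matérn kernel.*

*iii) $(L,k_\nu)$ is tractable for every Lipschitz continuous loss $L$.*

## 4. DISCUSSION

Christmann *et al.* [2009] regarded convexity as a prerequisite for a useful theory of SVMs with bounded losses. For the standard kernels on $\mathbb R^d$, $d\ge2$, Theorem 9 confirms this in a strong form. Within Assumption 8, any failure of convexity of the loss makes training NP-hard. On the other hand, a suitable kernel makes bounded losses compatible with convexity, generic uniqueness, universal consistency, robustness, and polynomial training time. Among the kernels of Assumption 8, efficient training is possible only in the presence of convexity, either that of (1) or, after a change of signs, that of (4).

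Several matters remain outside these results. *(i)* The hardness is a worst-case statement at inverse polynomial accuracy. It says nothing about typical data or about a fixed accuracy. *(ii)* The hard inputs occupy a region of polynomial diameter. Equivalently, they lie in the unit cube and the bandwidth is polynomially small. *(iii)* We have not classified dimension one, slowly decaying kernels such as the inverse multiquadric, or margin-based losses. Theorem 7 applies in these cases, but our converse does not. *(iv)* We have not tried to make the polynomial running times practical.

## APPENDIX: MATHEMATICAL FACTS AND PROOFS

### A.1 Mathematical prerequisites

**(F1)** If $\sum_{z\in\mathbb Z^d}(1+|z|)^3|\varphi(z)|<\infty$ and $\hat\varphi$ has no zero, then the Fourier coefficients of $1/\hat\varphi$ satisfy the same summability condition. This is the weighted Wiener lemma, see Gröchenig [2010].

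**(F2)** Computing the independence number $\alpha(G)$ of a planar graph $G$ of maximum degree three is NP-hard [Garey and Johnson, 1977]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with vertices at distinct grid points and edges along internally disjoint grid paths [Tamassia and Tollis, 1989].

**(F3)** A rational quadratic polynomial whose mixed coefficients are non-positive can be minimized over $\{0,1\}^r$ in polynomial time [Picard and Ratliff, 1975].

**(F4)** A convex Lipschitz function that can be evaluated in polynomial time can be approximately minimized over a cube in polynomial time [Grötschel, Lovász and Schrijver, 1988].

We also use the ridge regression identity. If $K$ is the Gram matrix of $x_1,\dots,x_n$ and $t\in\mathbb R^n$, then

$$t^\top(K+\eta I)^{-1}t=\min_{f\in\mathcal H}\Big(\|f\|_{\mathcal H}^2+\eta^{-1}\sum_i(t_i-f(x_i))^2\Big),\tag{6}$$

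with minimizer $f_t=\sum_i((K+\eta I)^{-1}t)_i\,k(\cdot,x_i)$. Below, $c$ and $C$ denote positive constants that may depend on the fixed loss and kernel, but not on the instance.

### A.2 Proofs for Section 2

*Proof of Proposition 3.* *(i)* Apply the parallelogram identity to $\frac12(f+g\pm|f-g|)$.

*(ii)* Replacing $(t,f)$ by $(|t|,|f|)$ does not increase the expression minimized in (6). Taking for $t$ the difference of two unit vectors gives the first claim. The case of two points gives $k\ge0$.

*(iii)* The RKHS of the new kernel consists of the functions $g\circ\iota$, $g\in\mathcal H$, with the quotient norm, and $|g\circ\iota|=|g|\circ\iota$.

*(iv)* The kernel $e^{-|t-t'|}$ on $\mathbb R$ has squared norm $\frac12\int(g^2+g'^2)$ and is hence a lattice kernel. Pull it back by a Borel isomorphism of $\mathcal X$ onto a Borel subset of $[0,1]$. Density follows because the RKHS on $\mathbb R$ contains $C_c^\infty(\mathbb R)$. □

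### A.3 Proofs for Section 3

*Proof of Theorem 4.* The quantile transformation gives $\overline{\mathcal R}(\mu)=\int_0^1\mathcal R^{reg}_{L^\star,\mathrm P,\lambda}(q_u)\,du$, which proves the first assertion. The first term of (4) is affine in $\mu$, so it remains to consider $\Omega(\mu):=\int_0^1\|q_u\|_{\mathcal H}^2du$.

If $\Omega$ is convex, then $\mu=\frac12(\delta_f+\delta_{-f})$ yields $\|\,|f|\,\|_{\mathcal H}\le\|f\|_{\mathcal H}$. Conversely, let $k$ be a lattice kernel. Every representation of $\mu$ then satisfies

$$\Omega(\mu)\le\sum_jp_j\|f_j\|_{\mathcal H}^2.$$

Indeed, for equal weights we sort the $f_j$ pointwise by repeatedly replacing two of them by their minimum and maximum, and use (3). Rational weights follow by repetition and real weights by continuity. Equality holds when $\mu$ is represented by its quantile functions. Mixing two such representations proves that $\Omega$ is convex. □

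*Proof of Theorem 5.* Weak convergence in $\mathcal H$ implies bounded pointwise convergence, and hence convergence of the risks. Also,

$$\mathcal R^{reg}_{L^\star,\mathrm P,\lambda}(f)\ge\lambda\|f\|_{\mathcal H}^2-|L|_1\|k\|_\infty\|f\|_{\mathcal H}.\tag{7}$$

Thus a minimizer exists, and the same argument applies for every $\theta$.

The minimal value is concave in $\theta$, hence differentiable outside a countable set. For each minimizer $f$, the number $\mathbb E_{\mathrm P}\arctan f(X)$ is a supergradient. At a point of differentiability it is therefore the same for all minimizers. If $f$ and $g$ are minimizers, then so are $f\vee g$ and $f\wedge g$ by (3). It follows that $f=g$ almost surely. If $f\ne g$ in $\mathcal H$, their midpoint would have a strictly smaller objective value. □

*Proof of Theorem 6.* Comparison with $0$ gives $\|f_n\|_{\mathcal H}\le r_n:=((M+\varepsilon_n)/\lambda_n)^{1/2}$. Let $\Delta_n$ be the supremum of $|\mathcal R_{L,\mathrm D}-\mathcal R_{L,\mathrm P}|$ over this ball, for the uncontaminated sample. Symmetrization and contraction give $\mathbb E\Delta_n\le C(1+r_n)/\sqrt n\to0$. The bounded differences inequality and the Borel–Cantelli lemma then give $\Delta_n\to0$ almost surely. Contamination changes each empirical risk by at most $M\xi$. For fixed $g\in\mathcal H$ and large $n$ we obtain

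$$\mathcal R_{L,\mathrm P}(f_n)\le\mathcal R_{L,\mathrm P}(g)+\lambda_n\|g\|_{\mathcal H}^2+\varepsilon_n+2\Delta_n+2M\xi.$$

Truncation and density show that $\inf_{g\in\mathcal H}\mathcal R_{L,\mathrm P}(g)=\mathcal R^*_{L,\mathrm P}$. □

*Proof of Theorem 7.* By (7) we may assume $\lambda\le C/\varepsilon$, since otherwise $f=0$ suffices. Put $A:=(K+\eta I)^{-1}$ and

$$F(t):=\frac1n\sum_iL^\star(x_i,y_i,t_i)+\lambda t^\top At.$$

By (6), $\min F\le\min\mathcal R^{reg}_{L^\star,\mathrm D,\lambda}$. Lipschitz continuity and completing the square in (6) give

$$\mathcal R^{reg}_{L^\star,\mathrm D,\lambda}(f_t)\le F(t)+\frac{|L|_1^2\eta}{4\lambda n}.$$

If $\eta$ is a small multiple of $\lambda\varepsilon$, it thus suffices to minimize $F$ up to $\varepsilon/2$. We have $F(0)=0$ and $t_i^2\le(\|k\|_\infty^2+\eta)t^\top At$. The minimizers therefore lie in $[-B,B]^n$ for any $B\ge|L|_1(\|k\|_\infty^2+\eta)/\lambda$. Since $\|A\|\le1/\eta$, the Lipschitz constant of $F$ on this cube is polynomially bounded. For convex $L$, apply (F4).

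Now let $k$ be a signed lattice kernel. Compute $A$ with sufficiently small error, and discard the off-diagonal entries whose signs remain undetermined. By Proposition 3 ii), changing the signs of suitable coordinates makes all remaining off-diagonal entries non-positive. Such signs are found by propagation along the non-zero entries.

Restrict $t$ to a grid of polynomially small mesh $h$, and write $t_i=-B+h\sum_l\zeta_{il}$ with binary variables $\zeta_{i1}\ge\zeta_{i2}\ge\cdots$. Every function of $t_i$ alone is affine in these variables, and the products $A_{ij}t_it_j$ have non-positive mixed coefficients. The ordering is enforced by adding large multiples of $(1-\zeta_{il})\zeta_{i,l+1}$. Hence (F3) applies. □

The proof of Theorem 9 rests on two lemmas. The first shows that observations sharing an input can confine the prediction at that input to two prescribed values.

**Lemma 11 (Double wells).** *Let $\psi$ be non-convex and satisfy (R) or (A), and let $\mathcal A$ be a finite set of positive rationals. For small $\delta>0$ one can compute a rational $S>0$ and an integer $Z$ with the following property. Given $(a,b)\in\mathcal A\times[-1,1]$ or $(a,b)=(0,0)$, one can compute rationals $y_1,\dots,y_r$ and $c_*$ such that*

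$$u(t):=Z^{-1}\sum_{j=1}^r\psi(y_j-St)-c_*$$

*satisfies, for $\sigma=\pm1$,*

$$\begin{aligned}
u(\sigma a)&\le\sigma b+C\delta,\\
u(t)&\ge\sigma b-C\delta&&\text{if }|t-\sigma a|\le\delta,\\
u(t)&\ge1/\delta&&\text{if }\operatorname{dist}(t,\{-a,a\})>\delta.
\end{aligned}\tag{8}$$

*The running time and the numbers $r,Z,S,1/S,|y_j|$ are polynomially bounded in $1/\delta$.*

*Proof of Lemma 11. Case (R).* Put $M:=4/\delta$ and $\delta':=\delta/M$. For $a>0$ consider

$$u(t)=\frac{(M-b)\psi(Sa-St)+(M+b)\psi(-Sa-St)}{\psi(2Sa)}-M.$$

Let $S$ be a sufficiently high fixed power of $1/\delta$. By (R), the ratio $\psi(Sv)/\psi(2Sa)$ is at least $3/4$ for $|v|\ge\delta'$, and it is $1+O(\delta')$ for $\big||v|-2a\big|\le\delta'$. Hence $u(\sigma a)=\sigma b+O(\delta)$, and $u\ge\sigma b-C\delta$ within distance $\delta'$ of $\sigma a$. Everywhere else $u\ge M/2$. For $a=0$ take $u(t)=M\psi(-St)/\psi(S)$. Finally, round the positive weights to multiples of $1/Z$ with relative error at most $\delta'$. This preserves (8).

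*Case (A).* Put $\phi(t):=\psi(-t)$. We look for a compactly supported weight $w\ge0$ for which $(w*\phi)(t)=\int\psi(y-t)w(y)\,dy$ has two wells at a prescribed small distance. Let $\phi$ have slopes $-\alpha_-<0$ and $\alpha_+>0$ to the left and right of $[-r_0,r_0]$. The distribution $\phi''$ has compact support and total mass $\alpha:=\alpha_++\alpha_-$.

Since $\phi$ is not convex, there is a non-negative $g_0\in C_c^\infty$ such that $g_0*\phi''$ has a negative global minimum, say at $t_0$. Convolution with $\phi''$ is a bijection of the polynomials of degree at most two, because $\alpha\ne0$. Hence some $g_1\in C_c^\infty$ satisfies $(g_1*\phi'')(t)=(t-t_0)^2$ on the support of $g_0*\phi''$. Let $g$ be $g_0$ plus a small positive multiple of $g_1$. Then $q:=g*\phi''$ has its unique global minimum at $t_0$, and

$$q''(t_0)>0,\qquad q(t_0)<\alpha\min g\le0.\tag{9}$$

These properties are stable under small $C^4$ perturbations of $g$ supported in a fixed interval. We may therefore take $g$ to be a $C^4$ spline with rational data, moving $t_0$ accordingly.

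Put $U:=g*\phi$, so that $U''=q$. Fix an interval $I$ around $t_0$ such that $q''\ge c$ on $I$ and $q\ge q(t_0)+c$ outside $I$. Let $h>0$ be small. The divided difference $U[\tau-h,\tau-h,\tau+h,\tau+h]$ is a weighted average of $q'/6$ over $[\tau-h,\tau+h]$. As a function of $\tau\in[t_0-h,t_0+h]$ it changes sign and has derivative at least $c/6$. Choose $\tau$ to be its zero.

The Hermite interpolant $p$ of $U$ at the double nodes $\tau\pm h$ then has degree at most two. By Rolle's theorem, $\theta:=p''$ is a value of $q$ between the nodes. Thus $\theta\to q(t_0)$ as $h\to0$. The interpolation remainder formula gives

$$W(t):=U(t)-p(t)\ge\frac c{24}\big((t-\tau)^2-h^2\big)^2,\qquad t\in I.$$

The function $W'$ has three zeros in $[\tau-h,\tau+h]$, and $W''''>0$ on $I$. Hence $W$ increases outwards at both ends of $I$. Outside $I$ we have $W''=q-\theta\ge c/2$.

By (9), $w:=(g-\theta/\alpha)\mathbf 1_{[-R_1,R_2]}$ is non-negative for small $h$. For large $R_1$ and $R_2$,

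$$(w*\phi)'(t)=U'(t)+\frac{|\theta|}\alpha\big(\phi(t+R_1)-\phi(t-R_2)\big).$$

On $[-R_1+r_0,R_2-r_0]$ this differs from $W'$ by a constant, which we make zero by adjusting $\alpha_+R_1-\alpha_-R_2$. If $R_1$ and $R_2$ are large enough, the derivative is at least $1$ to the right of this interval and at most $-1$ to its left. After translating $w$ and subtracting a constant, we have a function $u_h$ with

$$u_h(\pm h)=0,\qquad u_h(t)\ge c_h\min\{v,v^2\},\quad v:=\operatorname{dist}(t,\{-h,h\}).$$

The function $u_0(t):=u_h(t-h)+u_h(t+h)$ has the same properties with a single well at $0$.

Fix a rational $S$ so small that $h=Sa$ is allowed for all $a\in\mathcal A$. Start from $Mu_{Sa}(St)$, where $M$ is a large multiple of $\delta^{-3}$. For $a>0$, add a bounded non-negative multiple of $\psi(y-St)$, with a fixed $y$ far to the left or right. After subtracting a constant, this term can be made equal to $bt/a$ near $[-a,a]$, and it is bounded below. The sum satisfies (8) with room to spare.

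All parameters can be computed to inverse polynomial accuracy by quadrature and bisection. Replacing the weight by polynomially many atoms of mass $1/Z$ causes an error of at most $\delta(1+|t|)$. The growth of $Mu_{Sa}$ absorbs this error. □

The second lemma is the core of the argument. It builds a hard problem from a single frustrated cycle, although none of the interactions can be switched off.

**Lemma 12 (Spin systems).** *Let $J:\mathbb Z^d\to\mathbb R$ be even, satisfy $\sum_z(1+|z|)^3|J(z)|<\infty$, and be computable up to $\delta$ in time polynomial in $|z|$ and $1/\delta$. Suppose that $\Sigma$ contains two linearly independent vectors and a frustrated cycle (5). Then there are a finite set $\mathcal A$ of positive rationals and a constant $\kappa>0$ such that it is NP-hard to approximate, within $\kappa/2$, the minimum over $\sigma\in\{-1,1\}^V$ of*

$$E(\sigma):=\sum_{\substack{\{x,x'\}\subset V\\x\ne x'}}J(x-x')a_xa_{x'}\sigma_x\sigma_{x'}+\sum_{x\in V}b_x\sigma_x.\tag{10}$$

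*The input consists of a finite set $V\subset\mathbb Z^d$ written in unary, amplitudes $a_x\in\mathcal A$, and rational fields $b_x\in[-1,1]$.*

*Proof of Lemma 12.* We arrange sites into blocks that behave as single spins, and join the blocks into chains along the edges of a planar graph. The cycle (5) is used to reverse the sign along each chain.

**Step 1: blocks.** Take two independent vectors of $\Sigma$. Replace each such vector $z$ by a multiple $jz$, $j\ge1$, that maximizes $j^3|J(jz)|$. The resulting vectors $e_1,e_2\in\Sigma$ satisfy

$$|J(je_i)|\le j^{-3}|J(e_i)|,\qquad j\ge1.$$

Fix $0<\gamma\le\min\{1,\,0.4|J(e_1)|,\,0.4|J(e_2)|\}$.

A *rod* is a set of consecutive sites of a line $x+\mathbb Ze_i$, with amplitudes in $\{1,1.1\}$. It is horizontal if $i=1$ and vertical if $i=2$. A *break* consists of two neighbours with $\sigma_{x+e_i}\ne s(e_i)\sigma_x$. At most $j$ pairs of sites at distance $j$ steps straddle a given break. Hence the internal energy of a rod with $r$ breaks exceeds that of an unbroken rod by at least

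$$2r|J(e_i)|\Big(1-1.21\sum_{j\ge2}j^{-2}\Big)\ge r\gamma.\tag{11}$$

A *dimer* is a set $\{x,x+z\}$, $z\in\Sigma$, with equal amplitudes. It is unbroken if $\sigma_{x+z}=s(z)\sigma_x$. Rods, dimers, and single sites are called *blocks*. Each block has two unbroken states, which are negatives of each other.

The interaction of two unbroken blocks thus takes two opposite values. We call their absolute value the *strength* of the link between the blocks. If it is positive, the link is *satisfied* when the interaction is negative. The *load* between two blocks is the sum of the absolute values of all terms of (10) that join them.

**Step 2: joints.** Fix an integer linear form $\ell$ with $\ell(e_1)=0<\ell(e_2)$, which we call height. The *arm at $x$* is the infinite vertical rod $x+\mathbb N_0e_2$ with amplitudes $1$. For $\ell(x)>0$ put

$$T(x):=\sum_{j\ge0}s(e_2)^jJ(x+je_2),\qquad\text{so that}\qquad J(x)=T(x)-s(e_2)T(x+e_2).$$

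In *Case I*, $\ell$ is unbounded on $\Sigma$, and $\rho$ is a large number to be fixed below. In *Case II*, $\rho:=\max_\Sigma\ell$ is finite. In both cases there is a $w$ with $\ell(w)\ge\rho$ and $T(w)\ne0$.

Let $z$ be any of $\pm z_1,\dots,\pm z_m$ with $\ell(z)\le0$. We have $T(w-jz)\to0$ as $j\to\infty$. Hence the sequence $w,w-z,w-2z,\dots$ has a first point $x$ at which

$$T_z(x):=T(x)+s(z)T(x-z)\ne0.$$

At this point also $|T(x)|=|T(w)|\ne0$.

We attach arms to three kinds of *core*: the line $\mathbb Ze_1$, the site $\{0\}$, and the dimer $\{0,z\}$. The line has amplitudes $1$, except for an amplitude $\theta\in\{1,1.1\}$ at the origin. Whatever is attached above the site or the dimer is also attached below it, by the point reflection $y\mapsto-y$ or $y\mapsto z-y$, respectively. A core with its attachments is a *joint*.

*Case I.* Attach to the line the arm at $w$. Their interaction is affine in $\theta$ with slope $\pm T(w)$, so one choice of $\theta$ gives positive strength.

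Attach to the site the arm at a point of $x+\mathbb N_0e_2$ that maximizes $|T|$. Attach to the dimer the arm at a point of $x+\mathbb N_0e_2$ that maximizes $|T_z|$. Choose rational amplitudes for these two cores so that their links to the arms have strengths in $[\gamma/40,\gamma/20]$. By maximality, the interaction of either unbroken core with any tail of its unbroken arm is then at most $\gamma/20$ in absolute value.

The load between the line and its arm, and the load between two opposite arms, are at most

$$1.1\sum_{\ell(y)\ge\rho}(1+\ell(y))|J(y)|.$$

As $\rho\to\infty$, this bound tends to zero and the amplitude $a$ of the dimer tends to infinity. Fix $\rho$ so that, for all $z$ under consideration, these loads are at most $\gamma/100$ and $a|J(z)|>\|J\|_1$.

*Case II.* Here $T=J$ at heights at least $\rho$, and $\ell(w)=\ell(x)=\rho$. Give the site and the dimer amplitude $1$. We insert a *buffer*, a single site of small rational amplitude $\epsilon$, between core and arm. For the line, put the buffer at $w$ and the arm at $2w$. For the other two cores, put the buffer at $x$ and the arm at $x+w$.

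With a suitable $\theta$, all links between core and buffer and between buffer and arm have positive strength. No other blocks of a joint interact, because their heights differ by at least $2\rho$. Choose $\epsilon$ so that all loads involving a buffer are at most $\gamma/100$ and $\epsilon\|J\|_1<|J(z)|$.

In either case we have fixed finitely many joints. Their amplitudes form $\mathcal A$. Let $\kappa>0$ be a rational number smaller than half the strength of each link just constructed. In particular, $\kappa<\gamma/100$.

**Step 3: columns.** Take a line joint and cut its arm after $N'$ steps. Place a site joint or a dimer joint so that the upper end of this rod is the beginning of its lower arm. Complete the configuration by the point reflection that preserves the middle core. The result is a *column* joining two horizontal lines. The origin of the lower line is its *foot*, and the mirror image of the foot is its *head*.

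Let $w'$ and $x'$ be the starting points of the upper arms in the two joints. The displacement from foot to head is $2(w'+x'+N'e_2)$ for a site and $2(w'+x'+N'e_2)-z$ for a dimer. The two values of $x'$ differ by a multiple of $e_2$.

The reflection preserves $J$, fixes the state of a site, and multiplies the unbroken state of a dimer by $s(z)$. If all blocks are unbroken and all links are satisfied, the product $\sigma_{\rm foot}\sigma_{\rm head}$ is therefore $1$ or $s(z)$, respectively. We call it the *sign* of the column. Adjusting $N'$, we obtain a vector $q_z$ such that, for every large $N$, there are columns with

$$(\text{displacement},\text{sign})=(q_z+2Ne_2,\ 1)\quad\text{and}\quad(q_z-z+2Ne_2,\ s(z)).\tag{12}$$

Going up one of these and down the other gives total sign $s(z)$ and total displacement $z$ or $-z$, as we choose.

**Step 4: layout.** Let $G$ and its grid drawing be as in (F2). After refining the grid and inserting detours, each edge of $G$ contains a horizontal unit edge. Mark one such unit edge in each edge of $G$. Let $g$ be the number of grid points used, and let $N$ be a large even integer. Fix a column of sign $1$ with displacement $q=4Ne_2+O(1)$, and put

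$$P_{ij}:=(4m+4)iNe_1+j(q+2Ne_1).$$

We translate the drawing as follows.

* A used grid point $(i,j)$ becomes the horizontal segment from $P_{ij}$ to $P_{ij}+2Ne_1$.
* A vertical unit edge becomes the fixed column, with foot $P_{ij}+2Ne_1$ and head $P_{i,j+1}$.
* For an unmarked horizontal unit edge, extend the segment to $P_{i+1,j}$.
* For a marked edge, extend the segment to $P_{ij}+4Ne_1$. Then, for $t=1,\dots,m$, go up a column, $2N$ steps to the right, down a column, and another $2N$ steps to the right. Choose the two columns by (12), with total displacement $z_t$ and total sign $s(z_t)$.

By (5), the last construction ends exactly at $P_{i+1,j}$ and has total sign $-1$.

Merge abutting horizontal segments into rods, and prolong each horizontal rod by $N/2$ steps at both ends. These rods take the place of the infinite lines, with amplitude $\theta$ at every foot and head. This defines $V$ and the amplitudes, and $|V|=O(gN)$.

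The blocks and their links form a subdivision of $G$. Each vertex $v$ corresponds to a horizontal rod with at most three joints. Let $\sigma_v$ be the spin at the point $P_{ij}$ of $v$. Only these sites will carry fields, and these will satisfy $|b_v|\le3\gamma/100$. All points $P_{ij}$, feet, and heads on one rod are an even number of steps apart, so they have equal spins when the rod is unbroken. Consequently, all links along an edge $vv'$ can be satisfied if and only if $\sigma_v=-\sigma_{v'}$.

Two blocks that do not belong to a common joint are at distance at least $cN$. Since $|J(y)|\le C|y|^{-3}$, deleting all interactions between such blocks changes $E$ by $O(|V|^2N^{-3})=O(g^2/N)$, uniformly in $\sigma$. Let $E'$ be the remaining energy.

**Step 5: every minimizer of $E'$ is unbroken.** If a dimer is broken, flip one of its spins. In Case I this gains $2a^2|J(z)|$ and costs at most $2a\|J\|_1$. In Case II it gains $2|J(z)|$ and costs at most $2\epsilon\|J\|_1$. By Step 2 the energy decreases, so all dimers of a minimizer are unbroken.

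Suppose now that a rod has $r\ge1$ breaks. Replace its state by an unbroken one. If the rod is vertical, keep the spin at the end next to the middle core. By (11), this gains at least $r\gamma$.

In Case I, the interaction of a vertical rod with the middle core has the form $\sum_j\tau_jf_j$. Here $\tau_j=\pm1$ changes exactly at the breaks, and the tail bound of Step 2 gives $|\sum_{j=i}^{N'}f_j|\le\gamma/10$. Summation by parts yields

$$\Big|\sum_{j=0}^{N'}(\tau_j-\tau_0)f_j\Big|=\Big|\sum_{i=1}^{N'}(\tau_i-\tau_{i-1})\sum_{j=i}^{N'}f_j\Big|\le\frac{r\gamma}5.$$

In both cases, the other terms involving the rod consist of at most three loads of size at most $\gamma/100$ and at most one field. They change by at most $12\gamma/100$. The total cost is less than $r\gamma$, a contradiction.

**Step 6: the minimal energy.** As $N\to\infty$, the strengths of the links converge to those of the infinite joints, uniformly in $G$. For large $N$ they are therefore at least $\kappa$.

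In Case I we must also account for the direct interaction of the two vertical rods of a column. Each is linked to the middle core with the same strength $c'\ge\gamma/50$. Minimizing over the state of the core gives $-2c'$ if both links can be satisfied, and $0$ otherwise. The direct interaction is at most $\gamma/100$ in absolute value. Eliminating the core thus leaves a single link of strength at least $\gamma/100$ with the same preferred sign.

Each edge $vv'$ is now an ordinary chain of links. If $\sigma_v=-\sigma_{v'}$, all its links can be satisfied. Otherwise it is optimal to violate only the weakest. Minimizing over the interior of the chain therefore gives a constant plus $\kappa_{vv'}\sigma_v\sigma_{v'}$, where $\kappa_{vv'}$ is the smallest strength in the chain. As every chain contains a line joint, $\kappa\le\kappa_{vv'}\le\gamma/100$.

Choose $b_v:=\sum_{v'\sim v}\kappa_{vv'}-\kappa$, which respects the bound used in Step 5. With $I:=\{v:\sigma_v=1\}$, the energy becomes a constant plus

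$$4\sum_{\text{edges }vv'\text{ within }I}\kappa_{vv'}-2\kappa|I|.$$

Removing from $I$ a vertex that has a neighbour in $I$ decreases this expression. Its minimum is hence $-2\kappa\alpha(G)$, and

$$\min E=C_G-2\kappa\alpha(G)+O(g^2/N).$$

The constant $C_G$ and the fields can be computed to inverse polynomial accuracy in polynomial time. Take $N$ to be a large multiple of $g^2$, and round the fields. An approximation of $\min E$ within $\kappa/2$ then determines $\alpha(G)$. □

*Proof of Theorem 9.* Part i) is contained in Theorem 7.

*Part ii) under (Z).* The function $\hat\varphi$ is bounded above and away from zero. Thus $\mathcal H$ is $\ell_2(\mathbb Z^d)$ with the equivalent norm

$$\|f\|_{\mathcal H}^2=\sum_{x,x'}J(x-x')f(x)f(x').$$

Testing with functions supported on two points shows that $k$ is a signed lattice kernel only if some $\chi$ satisfies $\chi(x)\chi(x')J(x-x')\le0$ for all $x\ne x'$. This condition is clearly also sufficient, and it excludes (5). Conversely, if there is no frustrated cycle, such a $\chi$ is obtained by multiplying the signs $s(z)$ along paths. Under the hypothesis of ii), a frustrated cycle therefore exists.

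If $\Sigma$ were contained in a line, then $1/\hat\varphi$, and hence $\hat\varphi$, would be a Fourier series with frequencies on that line. This contradicts (Z). By (F1), $J$ has the required summability. Its values can be computed by truncating the series $\hat\varphi$ and using Riemann sums. So Lemma 12 applies.

Take an instance of (10). Let $\Lambda$ be a cube of polynomial size that contains all sites within distance $R$ of $V$, where $R$ is a large multiple of $|V|$. Let $K_\Lambda$ be its Gram matrix. If $v$ is supported on $V$, the Schur complement formula gives

$$0\le\|v\|_{\mathcal H}^2-v^\top K_\Lambda^{-1}v\le C\|(J*v)\mathbf 1_{\Lambda^c}\|_2^2\le CR^{-6}\|v\|_2^2.\tag{13}$$

Moreover, $\|K_\Lambda^{-1}\|\le1/\min\hat\varphi$.

Put $a_x=b_x=0$ on $\Lambda\setminus V$, and let $\delta$ be a small multiple of $1/|\Lambda|$. For each $x\in\Lambda$, let $u_x$ be the function of Lemma 11 for $(a_x,b_x)$, and put the corresponding observations $(x,y_j)$ into $D$. Let $n$ be the total number of observations, and set $\lambda:=Z/(2nS^2)$. Substitute $t_x=f(x)/S$ and minimize the norm of $f$ subject to these values. Up to a computable constant, $\frac nZ\min\mathcal R^{reg}_{L^\star,\mathrm D,\lambda}$ then equals

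$$\min_{t\in\mathbb R^\Lambda}\Big(\sum_{x\in\Lambda}u_x(t_x)+\tfrac12t^\top K_\Lambda^{-1}t\Big).\tag{14}$$

The value (14) is at most $C|\Lambda|$, and each $u_x$ is at least $-2$. By (8), every coordinate of a minimizer is therefore within $\delta$ of $\sigma_xa_x$ for some sign $\sigma_x$. Moving all coordinates to these values changes the quadratic term by at most $C|\Lambda|\delta$. Using (8) and (13), we see that (14) differs from

$$\min_\sigma E(\sigma)+\tfrac12J(0)\sum_xa_x^2$$

by at most $C|\Lambda|\delta+C|V|R^{-6}\le\kappa/8$. Solving the SVM instance with $\varepsilon:=\kappa Z/(8n)$ hence approximates $\min E$ within $\kappa/2$. All numbers are polynomially bounded. This proves ii) under (Z).

*Parts ii) and iii) under (E).* For $h=1/j$, $j\in\mathbb N$, restrict $k$ to $h\mathbb Z^2\times\{0\}$ and put $\varphi_h(z):=\varphi(hz,0)$. The spectral measure of $\varphi_h$ is the image of that of $\varphi$ under $\omega\mapsto h(\omega_1,\omega_2)$ modulo $2\pi$. It dominates a positive multiple of Lebesgue measure, so $\hat\varphi_h>0$. For small $h$, continuity makes $\varphi_h$ positive at both unit vectors. Together with the decay of $\varphi$, this shows that $\varphi_h$ satisfies (Z).

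Suppose that all these restrictions are signed lattice kernels. Lattice kernels are non-negative, so positivity at the unit vectors forces $\chi$ to be constant. Hence the coefficients $J_h(z)$ of $1/\hat\varphi_h$ are non-positive for $z\ne0$, and

$$\frac1{\hat\varphi_h(\omega)}=\frac1{\hat\varphi_h(0)}+\sum_{z\ne0}|J_h(z)|\big(1-\cos\langle\omega,z\rangle\big).$$

Since $1-\cos2t\le4(1-\cos t)$, we get $\hat\varphi_h(2\omega)\ge\hat\varphi_h(\omega)/4$.

Let $\Psi$ be the Fourier transform of the restriction of $\varphi$ to $\mathbb R^2\times\{0\}$. The Riemann sums $h^2\hat\varphi_h(h\omega)$ converge to $\Psi(\omega)$, so $\Psi(2\omega)\ge\Psi(\omega)/4$. The integrals of $\Psi$ over successive dyadic annuli are thus non-decreasing. This is impossible, because $\Psi$ is non-negative, non-zero, and integrable by Bochner's theorem.

Hence some restriction satisfies (Z) and is not a signed lattice kernel. By Proposition 3 iii), $k$ is not one either, which proves iii). For data with inputs on this grid, $k$ and its restriction give the same minimal regularized risk. Part ii) therefore follows from the case (Z). □

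*Proof of Theorem 10.* Fix an integer $r>\nu$. Let $V_j\subset L_2(\mathbb R^d)$ consist of the functions that are polynomials of degree less than $r$ on each half-open dyadic cube of side $2^{-j}$. Let $E_j$ be the orthogonal projection onto $V_j$, with kernel $\pi_j$. Then $\pi_j(x,x)\le C2^{jd}$, so

$$k_\nu:=\sum_{j\ge0}4^{-j\nu}\pi_j$$

is bounded. Its RKHS is separable, with squared norm

$$\min\Big\{\sum_j4^{j\nu}\|f_j\|_2^2:\ f=\sum_jf_j,\ f_j\in V_j\Big\}.\tag{15}$$

*(i)* Split $f\in H^\nu$ at frequency $2^j$ and apply the Bramble–Hilbert lemma to the low-frequency part. This gives

$$\|f-E_jf\|_2^2\le C\int\min\{1,|2^{-j}\omega|^{2r}\}|\hat f(\omega)|^2\,d\omega.$$

Multiplying by $4^{j\nu}$ and summing yields at most $C\|f\|_{H^\nu}^2$. Since $f$ is uniformly continuous, $E_jf\to f$ uniformly. Now take $f_0=E_0f$ and $f_j=(E_j-E_{j-1})f$ in (15).

*(ii)* The levels up to $j$ contribute an operator of rank $O(2^{jd})$. The remaining levels contribute a positive operator of trace $O(2^{-j(2\nu-d)})$. Weyl's inequality gives the claim.

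*(iii)* By (7), a minimizer has norm at most $C/\lambda$. Dropping all levels above $j_*$ does not increase the penalty in (15), and it changes the function uniformly by at most $C\lambda^{-1}2^{-j_*(\nu-d/2)}$. We may thus take $2^{j_*}$ polynomial in $1/(\lambda\varepsilon)$. We may also set $f_j=0$ on cubes without data.

At most $n(j_*+1)$ cubes remain, and they form a forest under inclusion. To a cube $Q$ of level $j$ assign the polynomial $g_Q:=(f_0+\dots+f_j)|_Q$. In local coordinates it has a fixed number of coefficients, each of size $O(1/\lambda)$. The penalty is

$$\lambda\sum_Q4^{j\nu}\|g_Q-g_{\mathrm{parent}(Q)}\|_{L_2(Q)}^2,$$

where the parent term is zero at a root, and the loss depends only on the leaves. This objective has a polynomially bounded Lipschitz constant. It therefore suffices to let each $g_Q$ range over a grid of polynomial size. Dynamic programming from the leaves to the roots minimizes the discretized objective in polynomial time. □
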